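# Inflation, deflation and chaotic prices in a strategic model of trade between two regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a steady monetary trend has real effects in the two-region trade model of Iordanov, Stoyanov and Vassilev. We let incomes and the transportation cost change at a common constant rate. Any inflation stops trade in finite time. In continuous time, deflation at a rate $g\in(0,1)$ replaces the continuum of steady states by one globally stable state, which tends to the competitive equilibrium as $g\to0$. In discrete time, if the autarky prices differ by more than the transportation cost, every deflation rate below an explicit bound produces chaos. All paths with positive prices join a one-parameter family whose Lyapunov exponents are positive and comparable with the deflation rate. For almost every member of the family, each price has an absolutely continuous long-run distribution. If the transportation cost is also below both autarky prices, exponential instability persists however short the period is made.

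## 1 Introduction

The present work examines the effect of a monetary trend in the model of trade introduced by Iordanov, Stoyanov and Vassilev [8]. Each of two regions has a fixed supply of a perishable good and a consumer with a fixed money income. Buying abroad incurs a transportation cost, and local orders are served first. A price falls when goods remain unsold and rises when the local consumer has money left. It is shown in [8] that the model has a continuum of steady states and that, in discrete time, a price may collapse to zero. The volume of trade in the long run therefore depends on initial prices.

Multiplying incomes, prices and the transportation cost by a common factor changes nothing real in this economy. We ask whether the same is true when incomes and the transportation cost change at a constant *rate*, while prices follow the original rule.

We find that an arbitrarily slow trend changes the long-run outcome. Inflation always leads to autarky. In continuous time, slow deflation leads from all positive prices to a single state near the competitive equilibrium. Our main result concerns discrete time, in economies whose autarky prices differ by more than the transportation cost. For every deflation rate $g$ below an explicit bound, prices that do not collapse come within $O(g)$ of the competitive ones and fluctuate chaotically there. The Lyapunov exponent is at least $g$ times the ratio of the lower competitive price to the higher one. No other restriction on incomes, supplies or the transportation cost is needed.

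Chaos in discrete price adjustment is well known; see [2, 3] and, more recently, [9, 14]. In those tâtonnement models it requires prices to respond strongly enough to excess demand. Here the exponential instability survives arbitrarily small steps, provided that the transportation cost is below both autarky prices. The closest mechanism known to us is the micro-chaos of Haller and Stépán [7], which arises when an unstable mechanical system is controlled digitally. Deflationary states with permanent excess supply, and chaotic phases, have been observed numerically in a different model in [4]. We know of no earlier study of a trend in the model of [8].

Section 2 recalls the model and adds the trend. Section 3 gives the one-period equilibrium in closed form. Sections 4 and 5 treat discrete and continuous time, and Section 6 treats short periods. The longer proofs for Section 4 are collected in the appendix.

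## 2 The model

Region $i=1,2$ has supply $q_i>0$, income $Y_i>0$ and price $p_i$. A consumer's *delivered price* is the local price at home, and the foreign price plus $\rho>0$ abroad. Consumer I orders $\alpha$ at home and $\beta$ abroad. Consumer II orders $\delta$ at home and $\gamma$ abroad. The orders are nonnegative and satisfy
$$p_1\alpha+(p_2+\rho)\beta\le Y_1,\qquad (p_1+\rho)\gamma+p_2\delta\le Y_2 .$$
Each market serves its local consumer first, and each consumer maximizes the quantity he receives in the current period. We use the Nash equilibrium selected in [8]. Among optimal orders a consumer takes the cheapest, and he breaks remaining ties in favour of his home market. At a zero price the local consumer takes the whole supply.

Let $s_i$ be the quantity sold in region $i$, and let $U_i$ be the unspent income of its consumer. The two adjustment rules of [8, Sections 2 and 5] can be written together by setting
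$$q_iT_i(p)=p_is_i+U_i. \tag{2.1}$$
Prices then follow $p(t+1)=T(p(t))$ in discrete time and $\dot p=T(p)-p$ in continuous time.

Now fix $g<1$, and multiply $Y_1$, $Y_2$ and $\rho$ at date $t$ by $(1-g)^t$, or by $e^{-gt}$ in continuous time. We speak of *deflation* if $g>0$ and of *inflation* if $g<0$. From now on $p$ denotes prices divided by the same factor. Since the game is homogeneous in nominal quantities,
$$p(t+1)=\lambda T(p(t)),\qquad \lambda=\frac1{1-g}, \tag{2.2}$$
$$\dot p=T(p)-(1-g)p, \tag{2.3}$$
where $T$ is computed with the original $Y_i$ and $\rho$. Equation (2.2) also describes an economy with constant incomes in which supplies grow, and the transportation cost falls, by the factor $\lambda$ per period.

For a period of length $\tau\in(0,1]$ we use
$$p(t+1)=F_\tau(p(t)),\qquad F_\tau(p)=\frac{(1-\tau)p+\tau T(p)}{1-g\tau}. \tag{2.4}$$
This is a discretization of (2.3), and $F_1=\lambda T$.

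The *autarky prices* are $a_i=Y_i/q_i$. We put $a=(a_1,a_2)$ and number the regions so that $a_1\ge a_2$. A discrete path is *regular* if both prices are positive at every date.

## 3 Form of equilibrium and steady states

Let $e_i=(q_i-Y_i/p_i)^+$ be the part of local supply that the local consumer cannot afford, with $e_i=0$ at a zero price.

**Lemma 3.1.** *In equilibrium,*
$$\beta=\begin{cases}\min\Big\{e_2,\dfrac{Y_1}{p_2+\rho}\Big\},& p_1>p_2+\rho,\\[2ex] \min\Big\{e_2,\dfrac{(Y_1-p_1q_1)^+}{p_2+\rho}\Big\},& p_1\le p_2+\rho,\end{cases} \tag{3.1}$$
*and $\gamma$ is given by the symmetric formula. Each consumer buys as much at home as his remaining money and local supply allow. At most one of $\beta,\gamma$ is positive. Moreover,*
$$q_1T_1=Y_1+p_1\gamma-(p_2+\rho)\beta,\qquad q_2T_2=Y_2+p_2\beta-(p_1+\rho)\gamma, \tag{3.2}$$
$$0\le T_i\le\max\{p_i,a_i\}. \tag{3.3}$$

**Proof.** The selected best reply is greedy. A consumer buys what he can in the market with the lower delivered price, choosing home in a tie, and takes his remaining money to the other market.

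If both consumers start at home, they leave $e_1$ and $e_2$, and the formulas follow. If $p_1>p_2+\rho$, consumer II starts at home and leaves $e_2$, which gives the first line of (3.1). He has money left only if $e_2=0$. In that case $\beta=0$ and consumer I leaves $e_1$, so the formula for $\gamma$ also holds. The remaining case is symmetric.

For $\beta>0$ we need $p_2>a_2$, and either $p_1<a_1$ or $p_1>p_2+\rho$. This excludes the symmetric condition for $\gamma>0$. Finally, (3.2) restates (2.1), and (3.3) follows from the budget constraints and the bounds $\gamma\le e_1$, $\beta\le e_2$. ∎

When convenient we write $(x,y)$ for $(p_1,p_2)$. Define
$$h(y)=\frac1{q_1}\Big[Y_1-(y+\rho)\Big(q_2-\frac{Y_2}{y}\Big)\Big],\qquad G(x,y)=a_2+\frac{(Y_1-q_1x)\,y}{q_2(y+\rho)} .$$
The function $h$ is strictly decreasing, with $h(a_2)=a_1$. Let $y^*>a_2$ be its zero. For $x<a_1$, the function $G$ strictly decreases in $x$ and strictly increases in $y$.

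Without trade, $T=a$. If $\beta>0$, then (3.1) leaves three possibilities:
$$\begin{array}{lll}
\text{i)}&\beta=e_2,& T=(h(y),y);\\
\text{ii)}&\beta=(Y_1-q_1x)/(y+\rho)\ \text{ and }\ x\le y+\rho,& T=(x,G(x,y));\\
\text{iii)}&\beta=Y_1/(y+\rho),& T_1=0 .
\end{array} \tag{3.4}$$
Every point of the arc
$$\Gamma=\{(h(z),z):\ a_2\le z<y^*\}$$
is fixed by $T$. This arc consists of autarky and the $\ell_3$-equilibria of [8], in which region I imports.

We also need the competitive prices $W^\theta$ of the economy with supplies $\theta q_i$, where $0<\theta\le1$. They form a spatial price equilibrium in the sense of [13]. If $a_1-a_2\le\theta\rho$, there is no trade and $W^\theta=a/\theta$. Otherwise $W^\theta$ is the unique positive solution of
$$W^\theta_1=W^\theta_2+\rho,\qquad \frac{Y_1}{W^\theta_1}+\frac{Y_2}{W^\theta_2}=\theta(q_1+q_2).$$
Then $W_1^\theta<a_1/\theta$, $W_2^\theta>a_2/\theta$, and region I imports. In both cases the lowest delivered price of consumer $i$ is $W_i^\theta$, and he buys $Y_i/W_i^\theta$ at that price. The point $W^\theta$ depends continuously on $\theta$. We write $W=W^1$ and note that $W\in\Gamma$.

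## 4 Price paths in the discrete-time case

We study (2.2), writing $p(t)=(x_t,y_t)$.

Suppose first that $g<0$, so that $\lambda<1$. By (3.3), $p_i(t)\le\max\{\lambda^tp_i(0),\lambda a_i\}$. Hence $p_i(t)\le a_i$ for both $i$ from some date on. At such prices $e_1=e_2=0$, there is no trade, and $T=a$. We have shown the following.

**Proposition 4.1.** *If $g<0$, every path reaches $\lambda a$ in finitely many steps and stays there, without trade.*

Foreign demand never raises a price in this model. Under inflation, therefore, local income catches up with the value of local supply, and nothing is left for export.

**Proposition 4.2.** *Let $a_1-a_2<\rho$. For all sufficiently small $g>0$, every regular path reaches $\lambda a$ in finitely many steps and stays there, without trade.*

We turn to the case $a_1-a_2>\rho$, in which the competitive equilibrium involves trade. Put
$$\omega(x,y)=q_1\big(x-h(y)\big)=q_1x+q_2y-\frac{\rho Y_2}{y}-(Y_1+Y_2-\rho q_2). \tag{4.1}$$
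For $y\ge a_2$, this is the amount of money consumer I lacks to buy both $q_1$ at home and $e_2$ abroad. It is strictly increasing in both prices. The function $\Omega(y)=\omega(y+\rho,y)$ is strictly increasing and vanishes at $W_2$. Define
$$d=\frac{\rho}{a_2+\rho},\qquad M=Y_1+Y_2+\rho q_2,\qquad \Omega^*=\Omega\big(\min\{a_1-\rho,\,y^*\}\big)>0 .$$
Lemma 4.3 and Propositions 4.4–4.6 assume that
$$a_1-a_2>\rho,\qquad 0<g<g^*:=\frac{(1-d)\,\Omega^*}{M+\Omega^*}. \tag{4.2}$$
Then $\bar\omega:=gM/(1-d-g)$ lies in $(0,\Omega^*)$. The number $\bar y$ defined by $\Omega(\bar y)=\bar\omega$ therefore satisfies
$$W_2<\bar y<\min\{a_1-\rho,\,y^*\}.$$
Consider the bounded set
$$D=\{(x,y):\ x>0,\ y>a_2,\ 0<\omega(x,y)\le\bar\omega\}.$$

**Lemma 4.3.** *For every $\tau\in(0,1]$, the map $F_\tau$ sends $D\cup\Gamma$ into $D$. At each point of $D$ we have $\gamma=0$ and $\delta=Y_2/y$, and the point is of one of two types.*

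*Type A: $x>y+\rho$. Then $y<\bar y$ and $T=(h(y),y)$.*

*Type B: $x\le y+\rho$. Then $y>W_2$, $x\le\bar y+\rho<a_1$, and case ii) of (3.4) holds. Moreover $\omega(T)>0$, and*
$$G(x,y)=\sigma y,\qquad\text{where }\ \sigma=(\beta+\delta)/q_2<1.$$

At a point of type A only market II sells out. At a point of type B only market I does.

For $z\in[a_2,y^*)$, let $p(t;z)=(x_t(z),y_t(z))$ be the path of (2.2) starting at $(h(z),z)$. It describes an economy that is in a steady state when deflation begins. By Lemma 4.3 it is regular and lies in $D$ for $t\ge1$.

**Proposition 4.4.** *Assume (4.2).*

*a) Every regular path coincides from some date on, up to a shift of time, with one of the paths $p(t;z)$.*

*b) On each path $p(t;z)$ both types occur infinitely often, and*
$$\limsup_{t\to\infty}|p(t;z)-W|\le C_0\,g,$$
*where $C_0$ depends only on $Y_i$, $q_i$ and $\rho$.*

Thus slow deflation brings prices near the competitive ones. It cannot bring them to rest, since one market always sells out and its price then fails to follow the trend.

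To describe the remaining motion, set
$$\kappa=\frac{W_2}{W_1}=1-\frac{\rho}{W_1},\qquad \Lambda=\frac{\bar y+\rho}{h(\bar y)},\qquad \bar\kappa=1+2\Lambda^2\frac{\rho}{W_1}.$$

**Proposition 4.5.** *Assume (4.2), and fix $\bar z\in[\bar y,y^*)$. There is a constant $C$ such that, for all $z\in[a_2,\bar z)$ and all $t\ge0$, the right derivative $y_t'(z)$ exists and*
$$C^{-1}\lambda^{\kappa t}\le y_t'(z)\le C\lambda^{\bar\kappa t}. \tag{4.3}$$

We call the limit points of $t^{-1}\log y_t'(z)$ the *Lyapunov exponents* of the path. They lie between $\kappa\log\lambda\ge\kappa g$ and $\bar\kappa\log\lambda$. Since $\Lambda\to1$ as $g\to0$, for slow deflation they equal $\log\lambda$ up to a relative error of order $\rho/W_1$. This ratio is the share of transportation in the delivered price.

**Proposition 4.6.** *Assume (4.2).*

*a) Distinct values $z,\tilde z$ give distinct sequences of types, and*
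$$\sup_t|x_t(z)-x_t(\tilde z)|\ge \frac{gY_2}{2q_1}.$$
*At most countably many of the paths $p(t;z)$ are asymptotically periodic.*

*b) For some $c>0$ and all $t$, these paths realize at least $c\lambda^{\kappa t}$ different sequences of types over the dates $1,\dots,t$.*

*c) There are finitely many probability measures on the plane, each with both marginals absolutely continuous, such that for Lebesgue-almost every $z$ the empirical distribution of $p(1;z),\dots,p(t;z)$ converges weakly to one of them.*

The next theorem collects these results in economic terms.

**Theorem 4.7.** *In the discrete-time model (2.2):*

*I) Under any inflation, trade stops in finite time.*

*II) If the autarky prices differ by less than the transportation cost and deflation is sufficiently slow, trade stops in finite time on every regular path.*

*III) If the autarky prices differ by more than the transportation cost and $0<g<g^*$, trade continues forever on every regular path. Prices eventually stay within $O(g)$ of the competitive ones, and unsold goods appear in each region infinitely often. The path joins the family $p(t;z)$, all of whose members have Lyapunov exponents at least $gW_2/W_1$. For almost every member, each price has an absolutely continuous long-run distribution.*

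The bound $g^*$ need not be small. For $q_1=q_2=1$, $Y_1=15$, $Y_2=4$ and $\rho=2$, we have $W=(10,8)$, $\kappa=4/5$ and $g^*=15/68$. Part III then covers every deflation rate up to 22 per cent per period.

**Remark 4.8.** The source of the instability is easy to see in the limiting case $\rho=0$. There the value $q_1x+q_2y$ of total supply is constant after one step. The share $v$ of region II in this value is sent to $\lambda v$ at type A and to $\lambda v-(\lambda-1)$ at type B. Such maps of constant slope were studied by Parry [12]. For $\rho>0$ the total value is no longer constant. The appendix shows instead that a first-return map has the required expansion at all but boundedly many returns.

**Remark 4.9.** We do not treat discrete-time deflation when $a_1-a_2=\rho$, or beyond the ranges of $g$ stated above. Nor do we prove that the measure in Proposition 4.6 c) is unique.

## 5 Price paths in the continuous-time case

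The right-hand side of (2.3) can jump across the lines $p_1-p_2=\pm\rho$. We use Filippov solutions [5]. These are absolutely continuous paths satisfying (2.3) and (3.2) almost everywhere, with one convention: on the line $p_1=p_2+\rho$ the order $\beta$ may lie anywhere between the two expressions in (3.1). The same applies to $\gamma$ on the other line. Home purchases are as in Lemma 3.1, so (2.1) and (3.3) still hold.

Solutions exist locally from every positive initial point [5, §7]. By (3.3) they remain positive and extend to all $t\ge0$. The results below hold for every solution.

**Lemma 5.1.** *If market $j$ is not sold out, both consumers spend their whole income, and neither pays more than his delivered price in market $j$.*

**Proof.** A greedy consumer passes beyond market $j$ only after exhausting it. This proves the claim for the selected equilibrium.

Suppose that $p_1=p_2+\rho$ and the two expressions in (3.1) differ. Then $e_2>0$, so consumer II spends everything in his home market, which is the cheaper one. Also $\beta\ge(Y_1-p_1q_1)^+/p_1$, so consumer I spends everything, and his two delivered prices are equal. The other line is symmetric. ∎

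**Theorem 5.2.** *Consider (2.3) with arbitrary positive $Y_i$, $q_i$, $\rho$ and positive initial prices.*

*a) If $g<0$, trade stops in finite time and $p(t)\to a/(1-g)$.*

*b) If $0<g<1$, the point $W^{1-g}$ is globally asymptotically stable.*

**Proof.** a) By (3.3), $\dot p_i\le gp_i$ while $p_i\ge a_i$. After a finite time, therefore, $p_i\le a_i$ for both $i$. From then on there is no trade, and $\dot p=a-(1-g)p$.

b) Put $\theta=1-g$ and $V=W^\theta$, so that $V_1\ge V_2$. By (2.1),
$$q_j\dot p_j=p_j(s_j-\theta q_j)+U_j. \tag{5.1}$$
In particular, $\dot p_j\ge gp_j$ when market $j$ is sold out.

If $p_j\le\min\{a_j,\rho\}$, market $j$ is sold out. Otherwise Lemma 5.1 would make its local consumer buy $Y_j/p_j\ge q_j$ there. Hence both prices stay at or above
$$\underline p=\min\{p_1(0),p_2(0),a_2,\rho\}.$$

We next follow the extreme deviation from equilibrium, as in the stability arguments of Arrow, Block and Hurwicz [1]. Let $u_j=p_j-V_j$, $m=\min_j u_j$ and $m^-=\max\{-m,0\}$. The delivered price of consumer $i$ in market $j$ is at least $V_i+u_j$. Equality holds if he buys there in the competitive equilibrium.

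Let $S$ be the set of markets with $u_j=m$. At almost every time, $\dot m=\dot p_j$ for all $j\in S$. Consider such a time with $m<0$.

If some market in $S$ is sold out, then $\dot m\ge g\underline p\ge g\underline p\,m^-/V_1$.

Otherwise, let $N$ be the nonempty set of consumers who buy in $S$ in the competitive equilibrium. By Lemma 5.1, each $i\in N$ spends his whole income in $S$, at the delivered price $V_i+m$. Since $\sum_{i\in N}Y_i/V_i\ge\theta\sum_{j\in S}q_j$, we obtain
$$\dot m\sum_{j\in S}\frac{q_j}{p_j}=\sum_{j\in S}(s_j-\theta q_j)\ge\sum_{i\in N}\Big(\frac{Y_i}{V_i+m}-\frac{Y_i}{V_i}\Big)\ge\frac{\min_iY_i}{V_1^2}\,m^- .$$

The two cases give
$$m^-(t)\le m^-(0)e^{-ct}, \tag{5.2}$$
where $c>0$ depends on the initial point only through $\underline p$.

Now let $\xi_{ij}$ be the purchase of consumer $i$ in market $j$. His budget gives $Y_i\ge\sum_j\xi_{ij}(V_i+u_j)$. Dividing by $V_i$ and adding over $i$, we find
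$$\sum_j(s_j-\theta q_j)\le-\frac1{V_1}\sum_js_ju_j^++\frac{q_1+q_2}{V_2}\,m^- . \tag{5.3}$$
By (5.2), eventually $m^-<gV_2$. From then on (5.3) shows that the markets are not both sold out, so $U_1=U_2=0$. Define
$$L(p)=\sum_jq_j\int_{V_j}^{p_j}\Big(1+\frac{(v-V_j)^+}{V_1}\Big)\frac{dv}{v}.$$
Equations (5.1) and (5.3) then give
$$\dot L=\sum_j(s_j-\theta q_j)\Big(1+\frac{u_j^+}{V_1}\Big)\le-\frac{\theta}{V_1}\sum_jq_ju_j^++\frac{q_1+q_2}{V_2}\,m^- . \tag{5.4}$$

The last term is integrable, so $L$ is bounded above. Since prices are bounded below, they are also bounded above, and $L$ is bounded below. It follows that each $u_j^+$ is integrable and Lipschitz, and hence tends to zero. Together with (5.2), this proves that $p(t)\to V$.

If $p(0)$ is close to $V$, then (5.4) holds from time zero. Both $m^-$ and the positive part of $L$ therefore remain small. Each summand of $L$ is strictly increasing and vanishes at $V_j$, so $p(t)$ remains close to $V$. ∎

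Without a trend, the steady states are not asymptotically stable [8, Section 5]. With a trend there is a single long-run state. It tends to autarky as $g\uparrow0$ and to the competitive equilibrium as $g\downarrow0$.

## 6 Price paths with short periods

In view of Theorem 5.2, one might expect the instability to disappear when the period is short. This does not happen if the transportation cost is below both autarky prices.

Consider a path of (2.4) starting in $D$. It stays in $D$ by Lemma 4.3. Let $J_t$ be the product of the Jacobian matrices of the branches, A or B, used in its first $t$ steps. This is the derivative of $F_\tau^t$ whenever the path avoids the line $x=y+\rho$.

**Proposition 6.1.** *Assume (4.2) and $\rho<a_2$. There is $c>0$ such that, for all $\tau\in(0,1]$, all $p(0)\in D$ and all $t\ge0$,*
$$\|J_t\|\ge c\,\exp\Big(\frac{a_2-\rho}{a_2+\rho}\,g\tau t\Big).$$

The time elapsed after $t$ steps is $\tau t$. Thus the lower bound on the exponent per unit of time does not depend on $\tau$.

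**Proof.** In this proof put $\lambda=1/(1-g\tau)$ and $k(y)=1+\rho a_2/y^2$. Describe a tangent vector $(\Delta x,\Delta y)$ by
$$u=-q_1\Delta x,\qquad w=q_2k(y)\Delta y,$$
and start with $u=w=1$. A hat will mark values after one step. At type A,
$$\hat u=\lambda[(1-\tau)u+\tau w],\qquad \hat w=\lambda\frac{k(\hat y)}{k(y)}\,w .$$
At type B,
$$\hat u=\lambda u,\qquad \hat w=\lambda\frac{k(\hat y)}{k(y)}\Big[(1-\tau)w+\tau\,\frac{yk(y)\,u+(\rho\beta/q_2)\,w}{y+\rho}\Big].$$

Let $r=\hat y/(\lambda y)$. It equals $1$ at type A and $1-\tau(1-\sigma)$ at type B. The coefficients of $u$ and $w$ in the last bracket are nonnegative, and their sum is
$$1-\frac{\rho}{y+\rho}(1-r)\ge1-d(1-r)\ge r^d .$$
Hence, with $f(y)=y^dk(y)$, both types satisfy
$$\hat u\ge\lambda\min\{u,w\},\qquad \hat w\ge\lambda^{1-d}\frac{f(\hat y)}{f(y)}\min\{u,w\}. \tag{6.1}$$

For $y\ge a_2$, the elasticity
$$\frac{yf'(y)}{f(y)}=d-\frac{2\rho a_2}{y^2+\rho a_2}$$
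lies in $[-d,d]$. Integrating its positive and negative parts, write $f=f_+/f_-$, where $f_\pm$ are positive and have elasticities in $[0,d]$. Since $\hat y\le\lambda y$, we have $f_\pm(\hat y)\le\lambda^df_\pm(y)$.

By (6.1), the quantity $\min\{u,w\}/f_+(y)$ is therefore multiplied by at least $\lambda^{1-2d}$ at each step. On $D$ the functions $f_+$ and $k$ are bounded above and away from zero. It remains to note that $\lambda\ge e^{g\tau}$ and $1-2d=(a_2-\rho)/(a_2+\rho)>0$. ∎

## Appendix

Constants in $O(g)$ depend only on $Y_i$, $q_i$ and $\rho$.

### A.1 Proof of Proposition 4.2

Take $g$ small enough that $\lambda(a_1-a_2)\le\rho$. There is then no trade at $\lambda a$, and every date without trade is followed by $\lambda a$. Suppose, for a contradiction, that a regular path has trade at every date.

If $\beta_{t-1}>0$, then $x_t<\lambda a_1$ and $y_t>\lambda a_2$, so $x_t<y_t+\rho$. If also $\beta_t>0$, then (3.1) and (3.2) give $x_t<a_1$ and $x_{t+1}\ge\lambda x_t$. Symmetrically, if $\gamma_{t-1}>0$ and $\gamma_t>0$, then
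$$0<(x_t+\rho)\gamma_t\le q_2(a_2-y_t),\qquad y_{t+1}\ge\lambda y_t. \tag{A.1}$$
Neither direction of trade can therefore last forever. Choose $t<s$ with
$$\beta_{t-1}>0,\qquad \gamma_t,\dots,\gamma_{s-1}>0,\qquad \beta_s>0.$$

Since $x_t<\lambda a_1$, we have $\gamma_t\le e_1\le gq_1$. Hence $(x_t+\rho)\gamma_t=O(g)$ and $y_{t+1}=a_2+O(g)$. By (A.1), $(x_r+\rho)\gamma_r=O(g)$ for all $t\le r<s$.

Taking $r=s-1$ in (3.2) gives $p(s)=a+O(g)$ and $x_s>a_1$. For small $g$ it follows that $x_s\le y_s+\rho$. Then (3.1) gives $\beta_s=0$, a contradiction. ∎

### A.2 Proof of Lemma 4.3

Let $p=(x,y)\in D$.

**Type A.** Since $y>a_2$ and $y<x$, we have $\gamma=0$. From $\Omega(y)<\omega(p)\le\bar\omega$ we get $y<\bar y<y^*$. Thus $e_2<Y_1/(y+\rho)$, and case i) of (3.4) holds.

**Type B.** From $\Omega(y)\ge\omega(p)>0$ we get $y>W_2$. If $x>\bar y+\rho$, then $y>\bar y$ and $\omega(p)>\Omega(\bar y)=\bar\omega$, which is impossible. So $x\le\bar y+\rho<a_1$, and $\gamma=0$.

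The inequality $\omega(p)>0$ says that $(Y_1-q_1x)/(y+\rho)<e_2$. Hence case ii) holds, with $\sigma<1$ and $G(x,y)=\sigma y>a_2$. Substitution gives
$$\omega(p)=q_2(y+\rho)(1-\sigma),\qquad \omega(T(p))=\rho\beta\,\frac{1-\sigma}{\sigma}>0. \tag{A.2}$$

**Invariance.** For $p\in D\cup\Gamma$, put $\tilde p=(\tilde x,\tilde y)=(1-\tau)p+\tau T(p)$. Then $\tilde x>0$ and $\tilde y\ge a_2$. We claim that
$$0\le\omega(\tilde p)\le\big(1-\tau(1-d)\big)\omega(p).$$
On $\Gamma$ all three terms vanish. At type A, $\omega(\tilde p)=(1-\tau)\omega(p)$. At type B, the lower bound follows from $\omega(\tilde p)\ge\omega(T(p))$. For the upper bound, $\partial_y\omega\ge q_2$ and (A.2) give
$$\omega(\tilde p)\le\omega(p)-\tau q_2(1-\sigma)y=\Big(1-\frac{\tau y}{y+\rho}\Big)\omega(p),$$
and $y/(y+\rho)\ge1-d$.

Let $\mu=1/(1-g\tau)$, so that $F_\tau(p)=\mu\tilde p$. Clearly $\mu\tilde y>a_2$ and $\omega(\mu\tilde p)>0$. By (4.1),
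$$\omega(\mu\tilde p)-\mu\,\omega(\tilde p)=(\mu-1)(Y_1+Y_2-\rho q_2)+(\mu-\mu^{-1})\frac{\rho Y_2}{\tilde y}\le(\mu-1)M .$$
Therefore
$$\omega(F_\tau(p))\le\mu\big[(1-\tau(1-d))\bar\omega+g\tau M\big]=\bar\omega. \qquad ∎$$

### A.3 Proof of Proposition 4.4

a) It suffices to find a date with $T(p(t))\in\Gamma$. Suppose there is none. Since $a\in\Gamma$, there is trade at every date. Since the path is regular, only case ii) of (3.4) can occur when $\beta_t>0$.

If case ii) occurred at every date, $x_t$ would grow geometrically while staying below $a_1$. Hence $\gamma_t>0$ at some date.

This gives $x_{t+1}-y_{t+1}>\lambda(a_1-a_2)>\rho$, which excludes case ii) at date $t+1$. So $\gamma_{t+1}>0$, and by induction $\gamma$ stays positive. The formula for $\gamma$ then gives (A.1) at all later dates. Thus $y_t$ grows geometrically while staying below $a_2$, a contradiction.

b) A step of type A multiplies $y$ by $\lambda$, and a step of type B multiplies $x$ by $\lambda$. Since $D$ is bounded, both types occur infinitely often.

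By (4.2), $\bar\omega\le g\Omega^*/g^*=O(g)$. Since $\Omega'\ge q_1+q_2$, also $\bar y=W_2+O(g)$.

When type A follows type B, the new value of $y$ exceeds $\sigma W_2$, which is $W_2-O(g)$ by (A.2). It then increases, and stays below $\bar y$ while type A lasts.

When type B follows type A, the new value of $x$ exceeds $h(\bar y)=W_1-O(g)$. It then increases, and stays at most $\bar y+\rho$ while type B lasts.

At every late date, therefore, one price is within $O(g)$ of its competitive value. So is the other, because $x-h(y)=O(g)$ on $D$, $h(W_2)=W_1$, and $|h'|$ is bounded above and away from zero on $[a_2,\infty)$. ∎

### A.4 Proof of Proposition 4.5

Let $n(z)\ge1$ be the first date at which $p(t;z)$ is of type A, and put $R(z)=y_{n(z)}(z)$. Then $R(z)\in(a_2,\bar y)$, and
$$p(n(z)+t;z)=p(t;R(z))\qquad(t\ge1).$$
Up to the first return,
$$x_j=\lambda^jh(z)\quad(0\le j\le n(z)),\qquad y_0=z,\quad y_1=\lambda z,$$
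$$y_{j+1}=\lambda G(x_j,y_j)\quad(1\le j<n(z)). \tag{A.3}$$

#### A.4.1 The branches of the return map

**Lemma A.1.** *There are numbers $a_2=c_0<c_1<\cdots$ tending to $y^*$ such that $n(z)=j$ exactly on $[c_{j-1},c_j)$. The function $y_j$ is smooth on $[c_{j-1},y^*)$, with positive derivative. The numbers $b_j=y_j(c_j)$ increase with $j$.*

**Proof.** Suppose that $\{n\ge j\}=[c_{j-1},y^*)$ and that $y_j$ has the stated properties there. This holds for $j=1$.

On this interval $\psi_j=x_j-y_j-\rho$ is continuous, strictly decreasing, and negative near $y^*$. It is positive at $c_{j-1}$. For $j=1$, its value there is $\lambda(a_1-a_2)-\rho$. For $j\ge2$, at that point $x_{j-1}=y_{j-1}+\rho$ and $y_j<\lambda y_{j-1}$, so $\psi_j>(\lambda-1)\rho$.

Let $c_j$ be the zero of $\psi_j$. Then $\{n\ge j+1\}=[c_j,y^*)$. The signs of the partial derivatives of $G$ show that $y_{j+1}'>0$ there, which completes the induction. Since $n$ is finite everywhere, $c_j\to y^*$.

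Now suppose that $b_{j+1}\le b_j$. Since $b_j+\rho=\lambda^jh(c_j)$, this means that $\lambda h(c_{j+1})\le h(c_j)$. Hence
$$x_{i+1}(c_{j+1})\le x_i(c_j)\qquad(0\le i\le j).$$
The point $(x,y)=p(1;c_{j+1})$ is of type B, so $\omega(x,G(x,y))>0$. Thus $h(G(x,y))<x\le h(c_j)$, and $G(x,y)>c_j$. In other words, $y_2(c_{j+1})>y_1(c_j)$.

By (A.3) and the monotonicity of $G$, it follows inductively that $y_{i+1}(c_{j+1})>y_i(c_j)$ for $1\le i\le j$. For $i=j$ this says that $b_{j+1}>b_j$, a contradiction. ∎

#### A.4.2 Expansion before the first return

The finite sequence $y_0,\dots,y_{n(z)}$ is unimodal. Indeed, suppose that $y_j\le y_{j-1}$ and $j<n(z)$. Then $j\ge2$, and $x_j>x_{j-1}$ gives
$$y_{j+1}=\lambda G(x_j,y_j)<\lambda G(x_{j-1},y_{j-1})=y_j.$$
We record two consequences:
$$y_k\ge z,\quad k\le n(z)\quad\Longrightarrow\quad y_j\ge z\ \text{ for all } j\le k, \tag{A.4}$$
$$y_k\le z,\quad 1\le k<n(z)\quad\Longrightarrow\quad y_{k+1}<z. \tag{A.5}$$

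For $1\le j\le n(z)$ put
$$\eta_j=\frac{zy_j'(z)}{y_j(z)},\qquad P_j=\frac{\lambda^jz}{y_j},\qquad Q_j=\frac{\lambda^jy_j}{z},\qquad \kappa_j=\frac{y_j}{y_j+\rho}.$$
We have $\eta_1=P_1=1$. For $j<n(z)$, Lemma 4.3 gives $P_{j+1}=P_j/\sigma_j>P_j$ and $\kappa_j>\kappa$.

Differentiate (A.3), using
$$q_1zh'(z)=-\Big(q_2z+\frac{\rho Y_2}{z}\Big),\qquad q_2y_{j+1}=\lambda y_j(\beta_j+\delta_j).$$
The result is
$$\eta_{j+1}=\frac{\lambda^jq_2z+\rho\lambda^jY_2/z+\rho\beta_j\eta_j}{(y_j+\rho)(\beta_j+\delta_j)}
=\kappa_jP_{j+1}+(1-\kappa_j)\,\frac{\delta_jQ_j+\beta_j\eta_j}{\delta_j+\beta_j}. \tag{A.6}$$
Thus $\eta_{j+1}$ is a convex combination of $P_{j+1}$, $Q_j$ and $\eta_j$.

**Lemma A.2.** *Let $1\le k\le n(z)$.*

*a) Always $\eta_k\ge\kappa P_k^\kappa$. If $y_{k-1}(z)\ge z$, then $\eta_k\ge P_k^\kappa$.*

*b) If $k\ge2$ and $y_k(z)\ge z$, then $y_k(\tilde z)>\tilde z$ for all $\tilde z\in(z,y^*)$.*

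**Proof.** a) The case $k=1$ is immediate. For $k\ge2$, (A.6) gives $\eta_k\ge\kappa P_k\ge\kappa P_k^\kappa$.

If $y_{k-1}\ge z$, then $Q_j\ge1$ for all $j<k$, by (A.4). Induction in (A.6) and the weighted arithmetic–geometric mean inequality give
$$\eta_{j+1}\ge\kappa_jP_{j+1}+1-\kappa_j\ge P_{j+1}^{\kappa_j}\ge P_{j+1}^\kappa\ge1 .$$

b) At any point where $y_k(z)\ge z$, (A.4) and part a) give $\eta_k\ge P_k^\kappa>1$. The smooth function $\log(y_k(z)/z)$ therefore has positive derivative wherever it is nonnegative. ∎

#### A.4.3 Exceptional returns

Call $z$ *exceptional* if $y_{n(z)-1}(z)<z$. Put $I=[a_2,\bar z)$. Then $R(I)\subset I$, and $n$ is bounded on $I$.

**Lemma A.3.** *There is a number $K$ such that every $R$-orbit in $I$ visits exceptional points at most $K$ times.*

**Proof.** Let $S_j$ be the set of exceptional points in $[c_{j-1},c_j)$, and suppose it is nonempty. Then $j\ge3$. By Lemma A.2 b), $S_j$ is an interval containing its left endpoint $c_{j-1}$. In particular, $b_{j-1}<c_{j-1}$.

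By Lemma A.1, $R\le b_{j-1}$ on $[a_2,c_{j-1})$. This interval is therefore invariant under $R$.

On the closure of $S_j$ we have $y_{j-1}(z)\le z$, and hence $y_j(z)<z$ by (A.5). By compactness there is $\varepsilon_j>0$ such that $R(z)\le z-\varepsilon_j$ on $S_j$.

An orbit that enters $S_j$ thus falls into $[a_2,c_{j-1})$ after boundedly many steps and never comes back. Only finitely many of the sets $S_j$ meet $I$. ∎

#### A.4.4 Completion of the proof

Let $t_k=n(z)+n(Rz)+\dots+n(R^{k-1}z)$, so that $y_{t_k}(z)=R^k(z)$. The branches of $R$ are increasing and their domains are closed on the left. Right derivatives therefore exist and obey the chain rule.

Along the first $k$ returns, the product of the factors $\eta_n$ is $z(R^k)'(z)/R^k(z)$. The product of the factors $P_n$ is $\lambda^{t_k}z/R^k(z)$. By Lemmas A.2 a) and A.3,
$$\frac{z\,(R^k)'(z)}{R^k(z)}\ge\kappa^K\Big(\frac{\lambda^{t_k}z}{R^k(z)}\Big)^{\kappa}. \tag{A.7}$$
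This proves the lower bound in (4.3) at return dates.

For the upper bound, note that $Q_j=\lambda^{2j}/P_j\le\lambda^{2j}$. Induction in (A.6) gives $\eta_j\le\max\{P_j,\lambda^{2(j-1)}\}$. One more use of (A.6) yields, for $n=n(z)$,
$$\eta_n\le P_n\big[1+(1-\kappa)(\lambda^{2(n-1)}-1)\big].$$

After the first return we have $z<\bar y$. If $n\ge2$, then $\lambda^{n-1}h(z)=x_{n-1}\le\bar y+\rho$, so $\lambda^{n-1}\le\Lambda$. The inequalities $e^v-1\le ve^v$ and $1+v\le e^v$ now give
$$\eta_n\le P_n\lambda^{2(1-\kappa)\Lambda^2n}=P_n\lambda^{(\bar\kappa-1)n},$$
which also holds for $n=1$. Multiplying over the returns proves the upper bound at return dates.

For any other date, $y_{t_k+j}(z)=y_j(R^kz)$ with $j<n(R^kz)$. Only finitely many functions $y_j$ occur, and their derivatives on the relevant parts of $I$ are bounded above and away from zero. This proves (4.3). ∎

### A.5 Proof of Proposition 4.6

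a), b) Prescribe the types at dates $1,\dots,t$. The set of $z\in I$ realizing them is an interval, on which $x_t$ is smooth and decreasing and $y_t$ is smooth and increasing. This follows by induction: both branches preserve these monotonicities, and the condition $x_t>y_t+\rho$ cuts an interval into at most two parts.

Since $y_t$ is bounded, (4.3) shows that such an interval has length at most a constant times $\lambda^{-\kappa t}$. These intervals cover $I$, which proves b). Since $\bar z$ can be taken arbitrarily close to $y^*$, distinct values of $z$ have distinct sequences of types.

For $t\ge1$, the point $p(t;z)$ equals $\lambda\tilde p$ with $\omega(\tilde p)\ge0$ and $\tilde y\ge a_2$. Hence $\omega(p(t;z))\ge(\lambda-1)Y_2\ge gY_2$. Consequently,
$$\lambda x_t-x_{t+1}=0\quad\text{at type B},\qquad \lambda x_t-x_{t+1}\ge\frac{\lambda gY_2}{q_1}\quad\text{at type A}.$$
Two paths with different types at date $t$ therefore differ in the first price by at least $gY_2/(2q_1)$ at date $t$ or $t+1$.

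The same alternative shows that an asymptotically periodic path has an eventually periodic sequence of types. There are only countably many such sequences, and each determines $z$.

c) We use the following theorem, due to Lasota and Yorke [10] and Li and Yorke [11]; see also [6].

*Let $f$ map a bounded interval into itself and have finitely many branches, each extending to a $C^2$ function on the closure of its domain. If $\inf|f'|>1$, then $f$ has finitely many ergodic absolutely continuous invariant probability measures, and the orbit of Lebesgue-almost every point is equidistributed with respect to one of them.*

By (A.7), this applies to $f=R^k$ on $[a_2,\bar y)$ for some fixed $k$. Let the orbit of $z$ be equidistributed with respect to one of these measures, $\nu$. For a continuous function $\varphi$ on the plane, put
$$\Phi(z)=\sum_{t=1}^{t_k(z)}\varphi(p(t;z)).$$
Both $\Phi$ and $t_k$ are bounded and have finitely many discontinuities. Splitting the path into blocks of $k$ returns, we obtain
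$$\frac1N\sum_{t=1}^N\varphi(p(t;z))\longrightarrow\frac{\int\Phi\,d\nu}{\int t_k\,d\nu}.$$

The right-hand side defines a probability measure on the plane. Up to normalization, each of its marginals is a finite sum of images of restrictions of $\nu$ under smooth maps $z\mapsto x_t(z)$ or $z\mapsto y_t(z)$. These maps have nonzero derivatives, so both marginals are absolutely continuous.

Finally, $R$ sends $[\bar y,y^*)$ into $[a_2,\bar y)$, and preimages of null sets under $R$ are null. The conclusion therefore holds for almost every $z\in[a_2,y^*)$. ∎
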